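# Phase type multipliers in Hilbert space: existence and a sharp trade-off between gain and phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop of invertible matrices that is stable for every positive gain admits a multiplier of phase type. This paper determines how well conditioned such a multiplier can be, for a linear loop operator $L$ on a Hilbert space with one uncertain scalar gain. We prove that $\|(I+\tau L)^{-1}\|\le K$ for all $\tau>0$ if and only if $HL$ is m-accretive for some $H$ with $\|I-H\|\le\sqrt{1-K^{-2}}$. The bound holds for all gains in the closed right half-plane if and only if $HL$ can be made nonnegative and self-adjoint by such an $H$. Loops of the second kind therefore have a multiplier with phase at most $\beta=\arccos(1/K)$ and condition number at most $4K^2$. If the phase is limited to $\phi<\beta$, then the best condition number has worst-case order exactly $N^{4(\beta-\phi)/\pi}$ over the bounded invertible loops of that kind. Here $N$ is either the dimension or one plus the logarithm of the condition number of $L$. As consequences, we obtain the sharp growth of the unconditional constant of a finite basis of Hilbert space, and of the $H^\infty$ calculus of an exponentially stable analytic semigroup on Hilbert space.

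## I. Introduction

Multipliers turn a robust stability question into a pair of quadratic inequalities, one for each component of the loop [1]. For a matrix in feedback with an uncertain matrix, such a certificate is also necessary [2]. Ringh, Mao, Chen, Qiu and Khong [3] showed that its form is dictated by the uncertainty. In particular, if $I+\tau AB$ is nonsingular for all $\tau\ge0$, and any zero eigenvalue of $AB$ is semi-simple, then there is a multiplier of *phase type*, meaning that its diagonal blocks vanish. For invertible matrices this rests on the accretive factorization theorem of Ballantine and Johnson [4].

The multiplier in [3] is built from a Jordan basis, and no bound on its conditioning is given. Such a bound is needed to obtain margins that are uniform in frequency or in the size of a network. It is also needed to pass to time-varying systems and partial differential equations. More recent conditions for mixed gain and phase uncertainty [5], [6] likewise concern matrices and rational transfer matrices.

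There is good reason to doubt that a dimension-free bound exists, because for *Hermitian* multipliers it does not. An injective generator of a bounded analytic semigroup on Hilbert space has a bounded, coercive quadratic Lyapunov function exactly when it has bounded imaginary powers [7], and this property can fail [8], [9].

We show that the obstruction disappears once the multiplier may have phase, and we determine how much phase is required.

1. **Existence.** A uniform sensitivity bound over all positive gains is equivalent to a phase type multiplier in an explicit ball around the identity (Theorem III.2). The radius is exact. For $K=1$ this is the Lumer–Phillips criterion [10]. In operator-theoretic terms, every operator with a sectorial resolvent bound is a bounded strictly accretive operator times an m-accretive one. Such products are basic to the theory around the Kato square root problem, where the easy direction is standard [11]. We are not aware of an earlier converse.

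2. **Trade-off.** For invertible $n\times n$ loops with sensitivity at most $K$ over the right half-plane, one multiplier can certify all gains of argument at most $\alpha\le\pi/2$. Its best condition number has worst-case order exactly
$$
n^{\frac4\pi\max\{0,\ \alpha-\arcsin(1/K)\}}
$$
(Theorem IV.1). The endpoint $\alpha=\pi/2$ gives the sharp conditioning of quadratic Lyapunov functions for this class.

The same arguments settle two growth questions in analysis. McCarthy and Schwartz [12] bounded the unconditional constant of an $n$-element basis of Hilbert space with basis constant $K$ by a power of the form $n^{1-c/K^2}$. Lower bounds were studied in [13], [14]. We prove that the exact order is $n^a$, where $a=\frac2\pi\arccos(1/K)$. For analytic semigroups, the general estimate $\|f(L)e^{-\varepsilon L}\|=O(|\log\varepsilon|)\|f\|_\infty$ is due to Vitse and Schwenninger [15], [16]. On Hilbert space we replace it by $O(|\log\varepsilon|^a)\|f\|_\infty$, with $K$ now the half-plane sensitivity bound, and show that this order is attained.

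Throughout, the uncertainty is a single repeated scalar, and stability means bounded invertibility on the given Hilbert space. The multipliers are not claimed to be causal.

Section II collects background. Section III treats existence, and Section IV treats multipliers of restricted phase. Section V constructs the extremal loops, and Section VI concludes. The longer proofs are in the appendices.

## II. Background and notation

*Notation.* We write $j^2=-1$. The space $\mathcal H$ is a nonzero complex Hilbert space, with inner product linear in the first argument. The loop operator $L$ is closed and has dense domain $\mathcal D$. Other operators are bounded, apart from products such as $D=HL$. We put $\operatorname{Re}T=(T+T^*)/2$, $\operatorname{Im}T=(T-T^*)/2j$ and $\kappa(T)=\|T\|\|T^{-1}\|$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, the numerical range is $W(\cdot)$, and
$$
\Sigma_\phi=\{re^{jt}:r\ge0,\ |t|\le\phi\}.
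$$
An operator $T$ is *accretive* if $W(T)\subset\Sigma_{\pi/2}$, and *m-accretive* if in addition $I+T$ is onto. It is *strictly accretive* if it is bounded and $\operatorname{Re}T\succeq hI$ for some $h>0$.

### A. Graph separation and sensitivity

For a negative feedback loop of $A$ and $B$, the phase type multiplier $\left[\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right]$ of [3] is required to satisfy
$$
MA+A^*M^*\succeq\varepsilon A^*A,\qquad M^*B+B^*M\succeq0 \tag{1}
$$
for some $\varepsilon>0$.

Let $\Omega\subset\mathbb C$ be a convex set of gains that contains $0$ and some other point. Define
$$
K_\Omega(L)=\sup_{\lambda\in\Omega\setminus\{0\}}\|(I+\lambda L)^{-1}\|\in[1,\infty],
$$
with value $\infty$ if some $I+\lambda L$ is not bijective. We abbreviate $K_{\Sigma_\alpha}$ to $K_\alpha$.

For a matrix, $K_0(L)<\infty$ says that $L$ has no negative eigenvalue and that any zero eigenvalue is semi-simple. This is the situation of [3, Thm. III.1]. In general, $K_{\pi/2}(L)<\infty$ says that $-L$ generates a bounded analytic semigroup.

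We use the *method of continuity* in the following form. In a connected, norm-continuous family of operators between two Banach spaces, each bounded below, either all members are onto or none is.

### B. Phases of operators

In keeping with the matrix phases of [17], we say that $T$ has *phase at most* $\phi$ if $W(T)\subset\Sigma_\phi$. This property is preserved by inversion and congruence.

Let $T$ be strictly accretive with phase at most $\phi<\pi/2$, and put $R=\operatorname{Re}T$. Then $T=R^{1/2}(I+jS)R^{1/2}$ with $S=S^*$ and $\|S\|\le\tan\phi$. In particular $\operatorname{Re}(T^{-1})\succeq\cos^2\phi\,R^{-1}$, and
$$
|\langle Tx,y\rangle|^2\le\frac{\langle Rx,x\rangle\langle Ry,y\rangle}{\cos^2\phi},
\qquad
\kappa(R)\le\frac{\kappa(T)}{\cos^2\phi}. \tag{2}
$$

### C. Spectral sets

Suppose that the closure of $W(T)$ lies in the interior of a convex set $\Omega$, and that $f$ is a bounded analytic matrix-valued function on that interior. Then
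$$
\|f(T)\|\le c_\Omega\sup\|f\|, \tag{3}
$$
where $f(T)$ acts on the tensor product. The theorem of Crouzeix and Palencia [18] permits $c_\Omega=1+\sqrt2$. For a disc or a half-plane, the matrix form of von Neumann's inequality permits $c_\Omega=1$. Compression to finite-dimensional subspaces extends (3) to operator-valued $f$.

We set $c_\Omega=1$ if $\Omega$ is a disc, a half-plane or a subset of a line, and $c_\Omega=1+\sqrt2$ otherwise.

## III. Existence of multipliers

### A. Multipliers for a convex set of gains

We begin with a certificate that applies to every convex set of gains.

**Theorem III.1.** *Let $\Omega$ be as in Section II-A, and let $1\le K<\infty$. If $c_\Omega K_\Omega(L)\le K$, then there is an operator $H$ with $\|I-H\|\le\sqrt{1-K^{-2}}$ such that*
$$
2\operatorname{Re}\langle H(x+\lambda Lx),x\rangle\ge\|H^*x\|^2+K^{-2}\|x\|^2
\quad\text{for all }\lambda\in\Omega,\ x\in\mathcal D. \tag{4}
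$$
*Conversely, (4) implies $\|x\|\le K\|x+\lambda Lx\|$ for all such $\lambda$ and $x$.*

*Proof.* See Appendix A. ∎

**Remark III.1.** Inequality (4) has the slack-variable form of [19]. For matrices and real intervals it is closely related to the losslessness of $(D,G)$-scaling [20], and we claim no novelty in that case. Testing a linear inequality on matrix-valued parameters, as in our proof, is a standard device of matrix convexity [21]. The important feature here is that $\lambda=0$ confines $H$ to a ball that depends neither on $\mathcal H$ nor on $\|L\|$.

### B. Multipliers for scaling uncertainty

When $\Omega$ is a cone, (4) splits into a condition on $H$ and a condition on $HL$.

**Theorem III.2.** *For $0\le\alpha\le\pi/2$, the following statements are equivalent:*

(i) *$K_\alpha(L)<\infty$;*

(ii) *$L=H^{-1}D$, where $H$ is strictly accretive and $D$ is m-accretive with phase at most $\pi/2-\alpha$.*

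*For $\alpha=\pi/2$, the condition on $D$ means that it is nonnegative and self-adjoint. For $\alpha\in\{0,\pi/2\}$, the minimum over the factorizations in (ii) is*
$$
\min\|I-H\|=\sqrt{1-K_\alpha(L)^{-2}}. \tag{5}
$$

*Proof.* Suppose first that $H$ is strictly accretive and that $D=HL$ has phase at most $\pi/2-\alpha$. Consider the operators $G+\lambda D$, where $G$ lies on the segment from $I$ to $H$ and $\lambda\in\Sigma_\alpha\setminus\{0\}$. Since $\lambda D$ is accretive, each is bounded below as a map from $\mathcal D$, with the graph norm, to $\mathcal H$. By the method of continuity, $I+D$ is onto if and only if all the operators $H+\lambda D=H(I+\lambda L)$ are onto.

Assume (i), and apply Theorem III.1 with $K=c_{\Sigma_\alpha}K_\alpha(L)$. Letting $|\lambda|\to\infty$ in (4) gives $\operatorname{Re}(\lambda\langle HLx,x\rangle)\ge0$ for all $\lambda\in\Sigma_\alpha$. Thus $HL$ has phase at most $\pi/2-\alpha$. This proves (ii), and the inequality "$\le$" in (5).

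Assume (ii). After multiplying $H$ and $D$ by a positive constant if necessary, we have $\gamma:=\|I-H\|<1$. Then
$$
2\operatorname{Re}\langle Hx,x\rangle-\|H^*x\|^2=\|x\|^2-\|(I-H^*)x\|^2\ge(1-\gamma^2)\|x\|^2.
$$
Hence (4) holds with $K^{-2}=1-\gamma^2$. This proves (i), and the inequality "$\ge$" in (5). ∎

For later use, suppose that $K=1/\cos\beta$ and $\|I-H\|\le\sin\beta$. Then $H$ has phase at most $\beta$ and $H+H^*\succeq HH^*+K^{-2}I$. Consequently,
$$
\|H\|\le2,\qquad \operatorname{Re}H\succeq\frac{1}{2K^2}I,\qquad \operatorname{Re}(H^{-1})\succeq\frac12I. \tag{6}
$$

We can now give a Hilbert space version of [3, Thm. III.1] with explicit constants.

**Corollary III.1.** *For bounded operators $A:\mathcal U\to\mathcal H$ and $B:\mathcal H\to\mathcal U$ between Hilbert spaces, the following statements are equivalent:*

(i) *$K_0(AB)<\infty$;*

(ii) *there are $M$ and $\varepsilon,c>0$ that satisfy (1) and $MM^*\preceq c^2A^*A$.*

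*If $K_0(AB)\le K$, one can take $\varepsilon=K^{-2}$ and $c=2$.*

*Proof.* Under (i), take $H$ from (5) for $L=AB$ and $\alpha=0$, and put $M=A^*H^*$. Then $M^*B=HL$ and $MA=A^*H^*A$, so (ii) follows from (6).

Under (ii), let $y\in\mathcal H$, $\tau\ge0$, $u=\tau By$ and $v=Au$. Then
$$
\tfrac\varepsilon2\|v\|^2\le\operatorname{Re}\langle M^*u,y+v\rangle\le c\|v\|\|y+v\|.
$$
Hence $\|y\|\le(1+2c/\varepsilon)\|y+\tau ABy\|$. The method of continuity gives (i). ∎

### C. Multipliers for LTI systems

Corollary III.1 applies directly to linear time-varying systems that are bounded on $L_2$. For time-invariant systems, the multiplier can be chosen time-invariant.

**Corollary III.2.** *Let $A$ and $B$ be $L_\infty$ transfer matrices with $\|(I+\tau AB)^{-1}\|_\infty\le K$ for all $\tau>0$. Then there is $M\in L_\infty$ with $\|M\|_\infty\le2\|A\|_\infty$ that satisfies (1) at almost every frequency with $\varepsilon=K^{-2}$.*

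*Proof.* Regard $A$ and $B$ as operators on $L_2(\mathbb R)$. The operators $H$ with $\|I-H\|\le\sqrt{1-K^{-2}}$ and $HAB$ accretive form a nonempty convex set that is compact in the weak operator topology. Conjugation by time shifts preserves this set. By the Markov–Kakutani theorem, some member commutes with all shifts, and is therefore multiplication by an $L_\infty$ function of frequency. Take $M=A^*H^*$. ∎

## IV. Multipliers of restricted phase

### A. The trade-off between gain and phase

Take $A=L$ and $B=\lambda I$. A single phase type multiplier $H$ serves all gains $\lambda\in\Sigma_\alpha$ when $HL$ and all $\lambda H^*$ are accretive. The second requirement says that $H$ has phase at most $\phi=\pi/2-\alpha$. We therefore define
$$
\chi_\phi(L)=\inf\{\kappa(H):H\text{ strictly accretive of phase at most }\phi,\ HL\text{ accretive}\},
$$
with $\inf\emptyset=\infty$. In particular, $\chi_0(L)$ is the best condition number of a quadratic Lyapunov function for $\dot x=-Lx$.

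In the rest of the paper, except in Appendix A, we fix
$$
0<\beta<\pi/2,\qquad K=1/\cos\beta,\qquad a=2\beta/\pi.
$$
Unless stated otherwise, $C$ denotes positive constants that depend only on $K$.

**Theorem IV.1.** *The following statements hold.*

(i) *If $K_{\pi/2}(L)\le K$, then $\chi_\beta(L)\le4K^2$.*

(ii) *If in addition $L$ is bounded and invertible, and $N=\min\{\dim\mathcal H,\,1+\log\kappa(L)\}$, then*
$$
\chi_\phi(L)\le CN^{4(\beta-\phi)/\pi}\qquad(0\le\phi<\beta).
$$

(iii) *For each $n\ge1$ there is an invertible $n\times n$ matrix $L_n$ with $K_{\pi/2}(L_n)\le K$, $\log\kappa(L_n)\le Cn$ and*
$$
\chi_\phi(L_n)\ge C^{-1}n^{4(\beta-\phi)/\pi}\qquad(0\le\phi<\beta).
$$

(iv) *There is a compact operator $L$ with $K_{\pi/2}(L)\le K$ and $\chi_\phi(L)=\infty$ for all $\phi<\beta$.*

*Proof.* See Appendix B for (i) and (ii), and Section V for (iii) and (iv). ∎

Both bounds come from the following lemma, which limits the gain of an operator in terms of its phase and its spectrum. It is a quantitative relative of the classical completeness theorems for operators with numerical range in a sector [22, Ch. V].

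**Lemma IV.1.** *Let $T$ be strictly accretive with phase at most $\phi<\pi/2$ and spectral radius at most $\rho$. Suppose that either*

(a) *$\dim\mathcal H\le N$, or*

(b) *$VTV^{-1}$ is normal for some $V$ with $1+\log\kappa(V)\le N$.*

*Then $\|T\|\le20\rho N^{2\phi/\pi}$.*

*Proof.* Scale so that $\rho=1$. By increasing $\phi$ slightly and passing to the limit, we may assume that the closure of $W(T)$ lies in the interior of $\Sigma_\phi$. Put $b=2\phi/\pi$. The variable $s=\zeta^{1/b}$ maps this interior onto the open right half-plane, and maps the spectrum of $T$ into $|s|\le1$.

In case (a), let $s_k$ be the images of the eigenvalues, with multiplicity, and put
$$
g(\zeta)=\prod_k\frac{s-s_k}{s+\bar s_k}.
$$
Then $g(T)=0$ by the Cayley–Hamilton theorem.

In case (b), put $g(\zeta)=(s/(s+1))^{\lceil3N\rceil}$. On the spectrum, $|s/(s+1)|\le2^{-1/2}$. Hence $\|g(T)\|\le e^{N-1}2^{-3N/2}\le1/2$.

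In both cases every factor of $g$ has modulus at most one. Thus $|1-g|\le2$. Adding the distances of the factors from $1$ also gives $|1-g|\le4N/|s|$ for $|s|\ge2$. Using the first bound for $|s|\le2N$ and the second for $|s|\ge2N$, we find that $f(\zeta)=\zeta(1-g(\zeta))$ satisfies
$$
|f|=|s|^b|1-g|\le2(2N)^b\le4N^b.
$$
Since $T=f(T)(I-g(T))^{-1}$, inequality (3) gives $\|T\|\le8(1+\sqrt2)N^b\le20N^b$. ∎

The next lemma applies this bound to loops with widely separated eigenvalues. Set $q=(13K)^4$.

**Lemma IV.2.** *Let $e_0,\dots,e_{n-1}$ be a basis of $\mathcal H$. Define $\Lambda e_k=q^ke_k$ and $Je_k=\epsilon_ke_k$, where $|\epsilon_k|\le1$. If $G$ is strictly accretive with phase at most $\phi\le\beta$, and $G\Lambda$ is accretive, then*
$$
\|J\|^2\le1200K^2\,\kappa(\operatorname{Re}G)\,n^{4\phi/\pi}.
$$

*Proof.* Rescale the basis so that $|\langle Ge_k,e_k\rangle|=1$, and put $T_{lk}=\langle Ge_k,e_l\rangle$. The matrix $T$ is strictly accretive with phase at most $\phi$. By (2), $|T_{lk}|\le K$.

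The matrix $(q^kT_{lk})$ is accretive. The $2\times2$ principal minors of its Hermitian part give
$$
|q^kT_{lk}+q^l\overline{T_{kl}}|\le2q^{(k+l)/2}.
$$
Hence $|T_{lk}|\le3Kq^{-(k-l)/2}$ for $k>l$.

The matrix $(q^{(k-l)/4}T_{lk})$ is similar to $T$, and its off-diagonal entries are bounded by $3Kq^{-|k-l|/4}$. Their moduli in any row sum to at most $6K/(13K-1)\le1/2$. By Gershgorin's theorem, all eigenvalues of $T$ have modulus in $[1/2,3/2]$.

Lemma IV.1, applied to $T$ and $T^{-1}$, gives $\kappa(T)\le1200n^{4\phi/\pi}$. By (2), $\kappa(\operatorname{Re}T)\le1200K^2n^{4\phi/\pi}$. For $x=\sum c_ke_k$ we have $\operatorname{Re}\langle Gx,x\rangle=c^*(\operatorname{Re}T)c$, and $J$ does not increase the Euclidean norm of $c$. Therefore $\|J\|^2\le\kappa(\operatorname{Re}G)\kappa(\operatorname{Re}T)$. ∎

### B. Consequences for bases and semigroups

The following two results do not mention multipliers, but both upper bounds depend on the exact radius (5).

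**Corollary IV.1.** *Let $e_0,\dots,e_{n-1}$ be a basis of a Hilbert space whose partial sum projections have norm at most $K$. Then*
$$
\Big\|\sum_k\epsilon_kc_ke_k\Big\|\le70K^2n^a\Big\|\sum_kc_ke_k\Big\|
\qquad\text{whenever }|\epsilon_k|\le1.
$$
*For every $n$, some such basis requires a constant of at least $n^a/C$.*

**Corollary IV.2.** *Let $L$ have a bounded inverse and satisfy $K_{\pi/2}(L)\le K$. For every bounded analytic function $f$ on the right half-plane,*
$$
\|f(L)e^{-\varepsilon L}\|\le C'(1+|\log\varepsilon|)^a\|f\|_\infty\qquad(0<\varepsilon\le1),
$$
*where $C'$ depends only on $K$ and $\|L^{-1}\|$. For some such $L$ and $f$, the left-hand side is at least $|\log\varepsilon|^a/C$ for all small $\varepsilon$.*

Here $f(L)e^{-\varepsilon L}$ is defined by the Cauchy integral of $f(\zeta)e^{-\varepsilon\zeta}$. Both corollaries are proved in Appendix C.

## V. An extremal example

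This section proves Theorem IV.1(iii) and (iv). We use a Helson–Szegő weight [23] of the kind employed in [13], [14]. Placing geometrically growing eigenvalues on a conditional basis is an idea from [9]. The additional task is to meet the prescribed sensitivity bound $K$ exactly, and Theorem III.2 accomplishes this.

**The space.** The function $h(z)=((1+z)/(1-z))^a$ belongs to the Hardy space $H^1$. On the unit circle,
$$
h(e^{jt})=e^{\pm j\beta}w(t),\qquad w(t)=|\cot(t/2)|^a,
$$
and therefore
$$
|w-h\cos\beta|=w\sin\beta. \tag{7}
$$
Let $\mathcal H_n$ be the space of polynomials of degree less than $n$, with the norm of $L_2(w\,dt/2\pi)$.

Let $E_k$ truncate a power series to degree less than $k$. For $f$ analytic near the closed disc, put $x=E_kf$ and $y=f-x$. Since $\int hy\bar x\,dt=0$, equation (7) gives $|\langle y,x\rangle|\le\sin\beta\,\|x\|\|y\|$. Thus $\|x+y\|\ge\cos\beta\,\|x\|$, that is,
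$$
\|E_kf\|\le K\|f\|. \tag{8}
$$

Let $Jf(z)=f(-z)$, and consider $f=1+z+\dots+z^{n-1}$. Since $|f(e^{jt})|\ge n/2$ for $|t|\le1/n$, we have $\|f\|^2\ge n^{1+a}/C$. On the other hand,
$$
\|Jf\|^2\le C\int_0^\pi\min\{n^2,t^{-2}\}\tan^a(t/2)\,dt\le Cn^{1-a}.
$$
Since $J^2=I$, it follows that on $\mathcal H_n$,
$$
\|J\|\ge n^a/C. \tag{9}
$$

**The loop.** Let $M_g$ denote multiplication by a power series $g$ modulo $z^n$, and put $\Lambda f(z)=f(qz)$. Define $L_n$ and $H$ on $\mathcal H_n$ by
$$
L_n=M_h^{-1}\Lambda,\qquad
\langle Hf,g\rangle=\frac{\cos\beta}{2\pi}\int_{-\pi}^{\pi}hf\bar g\,dt.
$$
By (7), $\|I-H\|\le\sin\beta$. For $f=\sum f_kz^k$,
$$
\langle HL_nf,f\rangle=\cos\beta\sum_kq^k|f_k|^2\ge0.
$$
Theorem III.2 gives $K_{\pi/2}(L_n)\le K$.

The product $v(z)=\prod_{m\ge1}h(z/q^m)$ is analytic and has no zeros in $|z|<q$. As power series, $v(qz)=h(z)v(z)$. Hence
$$
L_n=M_v\Lambda M_v^{-1}.
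$$
By (8), $\|M_v^{\pm1}\|\le K\max_{|z|=1}|v^{\pm1}|\le C$. The coordinate projections $E_{k+1}-E_k$ have norm at most $2K$, so
$$
\|L_n\|\le Cq^n,\qquad \|L_n^{-1}\|\le C. \tag{10}
$$
In particular, $\log\kappa(L_n)\le Cn$.

**The lower bound.** Let $G_0$ be admissible in the definition of $\chi_\phi(L_n)$. Then $G=M_v^*G_0M_v$ satisfies the hypotheses of Lemma IV.2 for the monomial basis. By (2), $\kappa(\operatorname{Re}G)\le C\kappa(G_0)$. The lemma and (9) give
$$
n^{2a}\le C\kappa(G_0)n^{4\phi/\pi},
$$
which proves (iii).

For (iv), take $L=\bigoplus_nL_n/(n\|L_n\|)$. This operator is compact, and $K_{\pi/2}(L)\le K$. An admissible $G$ for $L$ would compress to an admissible multiplier for every $L_n$, with condition number at most $\|G\|\|(\operatorname{Re}G)^{-1}\|$. For $\phi<\beta$, this contradicts (iii). ∎

**Example V.1.** For the sensitivity bound $K=2$ we have $\beta=60^\circ$. All gains with argument in $[-30^\circ,30^\circ]$ can be certified by one multiplier of condition number at most $16$, in any dimension. For $\pm45^\circ$ the worst-case condition number has order $n^{1/3}$. For $\pm90^\circ$ it has order $n^{4/3}$.

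## VI. Conclusions

For a scalar gain uncertainty, bounded sensitivity forces a phase type multiplier in every Hilbert space. The sensitivity peak determines the least distance of that multiplier from the identity. For loops that are robust over the right half-plane, the same peak determines the phase needed for a dimension-free certificate, and the polynomial cost of using less. Two questions remain open here: the analogous bounds for several independent gains, and an intrinsic description of the least multiplier phase of an individual operator.

## Appendix

### A. Proof of Theorem III.1

The converse statement follows from
$$
\|y\|^2\ge2\operatorname{Re}\langle y,H^*x\rangle-\|H^*x\|^2
$$
with $y=x+\lambda Lx$. We prove existence in three steps.

*Step 1: matrix-valued gains.* Let $\Delta$ act on a finite-dimensional Hilbert space $\mathcal E_0$, with $W(\Delta)\subset\Omega$. We claim that every linear map $X:\mathcal E_0\to\mathcal D$ satisfies
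$$
\|X\|_2\le K\|X+LX\Delta\|_2. \tag{11}
$$

If $\Omega$ lies in a line, then $\Delta$ is normal. Evaluating both sides on an orthonormal eigenbasis proves (11).

Otherwise, let $\lambda_*$ be an interior point of $\Omega$. Replacing $\Delta$ by $(1-t)\Delta+t\lambda_*I$ and letting $t\downarrow0$, we may assume that $W(\Delta)$ lies in the interior. There $R(\lambda)=(I+\lambda L)^{-1}$ is bounded and analytic, a possible singularity at $0$ being removable. We have
$$
R(\lambda)(X+LX\Delta)(\lambda I-\Delta)^{-1}=X(\lambda I-\Delta)^{-1}-R(\lambda)LX.
$$
Hence the map
$$
Y\longmapsto\frac1{2\pi j}\oint R(\lambda)Y(\lambda I-\Delta)^{-1}\,d\lambda
$$
sends $X+LX\Delta$ to $X$. On the Hilbert–Schmidt space this map is $R(\Delta^T)$, and $W(\Delta^T)=W(\Delta)$. By (3), its norm is at most $c_\Omega K_\Omega(L)\le K$. This proves (11).

*Step 2: finitely many gains and vectors.* Fix a nonzero finite-dimensional subspace $\mathcal E\subset\mathcal D$ and gains $\lambda_0=0,\lambda_1,\dots,\lambda_m\in\Omega$. Put $\mathcal F=\mathcal E+L\mathcal E$ and $F_i=(I+\lambda_iL)|_{\mathcal E}$. For $G:\mathcal E\to\mathcal F$, define
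$$
Q_i(G)=G^*F_i+F_i^*G-G^*G-K^{-2}I.
$$

Let $Z_i\succeq0$ act on $\mathcal E$, with $\sum_i\operatorname{tr}Z_i=1$. All $Z_i$ are supported on $\mathcal E_0=\operatorname{range}\sum_iZ_i$. On this subspace, put
$$
X=\Big(\sum_iZ_i\Big)^{1/2},\qquad \Delta=\sum_i\lambda_iX^{-1}Z_iX^{-1}.
$$
The operators $X^{-1}Z_iX^{-1}$ are nonnegative and sum to $I$. By convexity, $W(\Delta)\subset\Omega$. Moreover, $\sum_iF_iZ_i=(X+LX\Delta)X$ on $\mathcal E_0$.

Choose $G=(X+LX\Delta)X^{-1}$ on $\mathcal E_0$, and $G=0$ on its complement in $\mathcal E$. Then (11) gives
$$
\sum_i\operatorname{tr}\big(Z_iQ_i(G)\big)=\|X+LX\Delta\|_2^2-K^{-2}\|X\|_2^2\ge0.
$$

The left-hand side is concave in $G$ and affine in $(Z_i)$, and the tuples $(Z_i)$ form a compact convex set. Sion's minimax theorem [24] therefore yields
$$
\sup_G\min_i\lambda_{\min}(Q_i(G))\ge0.
$$
The supremum is attained, because
$$
Q_0(G)=(1-K^{-2})I-(F_0-G)^*(F_0-G).
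$$
Thus some $G$ satisfies $Q_i(G)\succeq0$ for all $i$. Extend it by the identity on $\mathcal E^\perp$. Then $\|I-G\|\le\sqrt{1-K^{-2}}$.

*Step 3: compactness.* The ball $\|I-G\|\le\sqrt{1-K^{-2}}$ is compact in the weak operator topology. For fixed $x$ and $\lambda$, the condition
$$
2\operatorname{Re}\langle x+\lambda Lx,Gx\rangle\ge\|Gx\|^2+K^{-2}\|x\|^2
$$
defines a closed subset, since the norm is weakly lower semicontinuous. By Step 2, these subsets have the finite intersection property. Take $G$ in their intersection and put $H=G^*$. ∎

### B. Proof of Theorem IV.1(i) and (ii)

By Theorem III.2, there is an $H$ with $\|I-H\|\le\sin\beta$ for which $D=HL$ is nonnegative and self-adjoint. Statement (i) follows from (6). Now let $L$ be bounded and invertible.

*Step 1: phase zero.* The spectrum of $L$ lies in the open right half-plane. Hence
$$
P=2\int_0^\infty e^{-tL^*}De^{-tL}\,dt
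$$
is positive and invertible, and $\operatorname{Re}(PL)=D$. Put
$$
T=P^{1/2}H^{-1}P^{1/2},\qquad V=D^{-1/2}P^{1/2}.
$$
The operator $T$ is strictly accretive with phase at most $\beta$. Since $H^{-1}=LD^{-1}$,
$$
VTV^{-1}=D^{-1/2}(PL)D^{-1/2}=I+jS
$$
for a self-adjoint $S$. This operator is normal. The spectrum of $T$ thus lies on the line $\operatorname{Re}\zeta=1$ and in $\Sigma_\beta$, so it satisfies $1\le|\zeta|\le K$.

Let $\nu=\min\{\dim\mathcal H,1+\log\kappa(V)\}$. Lemma IV.1 gives
$$
\|T\|\le20K\nu^a,\qquad\|T^{-1}\|\le20\nu^a.
$$
By (6), $\operatorname{Re}T\succeq P/2$ and $\operatorname{Re}(T^{-1})\succeq P^{-1}/(2K^2)$. Therefore
$$
\kappa(P)\le1600K^3\nu^{2a}. \tag{12}
$$

We also have $\kappa(V)^2\le\kappa(D)\kappa(P)$ and $\kappa(D)\le4K^2\kappa(L)$. Together with (12), these give
$$
\nu\le C+\tfrac12\log\kappa(L)+\log\nu.
$$
Since $\log\nu\le\nu/2$ and $\nu\le\dim\mathcal H$, we obtain $\nu\le CN$. Thus $\kappa(P)\le CN^{4\beta/\pi}$, which proves (ii) for $\phi=0$.

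*Step 2: intermediate phases.* Let $\theta=\phi/\beta\in(0,1)$. We use the weighted geometric mean of $P$ and $H$; for accretive matrices, see [25]. Put $d\sigma(s)=\pi^{-1}\sin(\pi\theta)s^{\theta-1}ds$. Every operator $G$ with spectrum outside $(-\infty,0]$ satisfies
$$
G^\theta=\int_0^\infty\big(I-s(G+sI)^{-1}\big)\,d\sigma(s). \tag{13}
$$
With $G=P^{-1/2}HP^{-1/2}$, define
$$
H_\theta=P^{1/2}G^\theta P^{1/2}=\int_0^\infty Y_s\,d\sigma(s),
\qquad Y_s=(P^{-1}+sH^{-1})^{-1}.
$$

We first check the phase. By (13), taking the power $\theta$ preserves each of the inequalities $\operatorname{Im}(\cdot)\succeq0$ and $\operatorname{Im}(\cdot)\preceq0$. Applying this to $e^{j\beta}G$ and $e^{-j\beta}G$ gives
$$
\operatorname{Im}(e^{j\phi}G^\theta)\succeq0,\qquad\operatorname{Im}(e^{-j\phi}G^\theta)\preceq0.
$$
So $G^\theta$, and hence $H_\theta$, has phase at most $\phi$.

Next, $(Y_sL)^{-1}=(PL)^{-1}+sD^{-1}$ is accretive. Thus every $Y_sL$ is accretive, and so is $H_\theta L$.

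It remains to bound the condition number. By (6),
$$
\|Y_s\|\le(\|P\|^{-1}+s/2)^{-1}.
$$
For an invertible $Y$ and $r>0$, the inequality $\operatorname{Re}Y\succeq r^{-1}I$ is equivalent to $\|Y^{-1}-\frac r2I\|\le\frac r2$. The triangle inequality and (6) therefore give
$$
\operatorname{Re}Y_s\succeq(\|P^{-1}\|+2K^2s)^{-1}I.
$$
Integrating these two bounds with the scalar case of (13), we obtain
$$
\|H_\theta\|\le\|P\|^{1-\theta}2^\theta,\qquad
\operatorname{Re}H_\theta\succeq\|P^{-1}\|^{\theta-1}(2K^2)^{-\theta}I.
$$
Hence $H_\theta$ is strictly accretive, and
$$
\kappa(H_\theta)\le\kappa(P)^{1-\theta}(4K^2)^\theta\le CN^{4(\beta-\phi)/\pi}.\qquad∎
$$

### C. Proofs of Corollaries IV.1 and IV.2

*Proof of Corollary IV.1.* Let $E_k$ be the partial sum projection onto the span of $e_0,\dots,e_{k-1}$, and let $\Lambda e_k=q^ke_k$. For $\tau>0$, put $m_k=(1+\tau q^k)^{-1}$ for $k<n$, and $m_n=0$. Summation by parts gives
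$$
(I+\tau\Lambda)^{-1}=\sum_{k=0}^{n-1}(m_k-m_{k+1})E_{k+1}.
$$
The coefficients are nonnegative and sum to at most one, so $K_0(\Lambda)\le K$.

By Theorem III.2 and (6), there is an $H$ of phase at most $\beta$ with $H\Lambda$ accretive and $\kappa(\operatorname{Re}H)\le4K^2$. Lemma IV.2 gives $\|J\|^2\le4800K^4n^{2a}$, which is the upper bound. The lower bound is attained by the monomial basis of $\mathcal H_n$, by (8) and (9). ∎

*Proof of Corollary IV.2.* For the upper bound, constants may also depend on $\|L^{-1}\|$. Write $L=H^{-1}D$ as in Appendix B, and put
$$
L_\varepsilon=H^{-1}D(I+\varepsilon D)^{-1}.
$$
Then $L_\varepsilon^{-1}=L^{-1}+\varepsilon H$ and $\kappa(L_\varepsilon)\le C/\varepsilon$. By Theorem III.2, $K_{\pi/2}(L_\varepsilon)\le K$.

Step 1 of Appendix B makes $L_\varepsilon$ strictly accretive in an inner product given by a $P$ with $\kappa(P)\le C(1+|\log\varepsilon|)^{2a}$. For $g(\zeta)=f(\zeta)e^{-\varepsilon\zeta}$, inequality (3) then gives
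$$
\|g(L_\varepsilon)\|\le C(1+|\log\varepsilon|)^a\|f\|_\infty.
$$

Put $\omega=\pi/2-1/(2K)$. A Neumann series shows that the resolvents of both $L$ and $L_\varepsilon$ are bounded by $2K/|\zeta|$ for $|\arg\zeta|\ge\omega$. Their difference is
$$
(\zeta I-L)^{-1}-(\zeta I-L_\varepsilon)^{-1}
=L(\zeta I-L)^{-1}\,(\varepsilon H)\,L_\varepsilon(\zeta I-L_\varepsilon)^{-1},
$$
which has norm at most $C\varepsilon$ there. Integrating against $g$ along the rays $\arg\zeta=\pm\omega$ gives $\|g(L)-g(L_\varepsilon)\|\le C\|f\|_\infty$. This proves the upper bound.

For sharpness, take $L=\bigoplus_nL_n$, with $L_n$ from Section V. By (10), $L$ has a bounded inverse, and $K_{\pi/2}(L)\le K$. The function $f(\zeta)=\zeta^{j\pi/\log q}$ is bounded on the right half-plane and satisfies $f(q^k)=(-1)^k$. Hence $f(L_n)=M_vJM_v^{-1}$, which has norm at least $n^a/C$ by (9).

For small $\varepsilon$, (10) allows us to choose $n\ge|\log\varepsilon|/C$ with $\varepsilon\|L_n\|\le1$. Then
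$$
\|f(L)e^{-\varepsilon L}\|\ge e^{-1}\|f(L_n)\|\ge|\log\varepsilon|^a/C.\qquad∎
$$
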